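\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lalg}{\lambda_{\mathrm{ALG}}}
\newcommand{\lit}{\lambda_{\mathrm{IT}}}

\begin{document}

\title[The Price of Lifting]{The Price of Lifting:\\ Sharp Local-Search Thresholds for Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
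Local Markov chains on the parameter space of tensor PCA need a polynomially stronger signal than spectral methods. A common remedy is to \emph{lift} the problem by enlarging the state space, changing the objective and adding a regularizer. We determine how much any such design can gain. Consider order-$r$ tensor PCA in dimension $n$, with a Rademacher spike and no signal on the diagonal. For every $n\le N\le n^{r/2}$, we prove that the best local chain on $e^{\tilde O(N)}$ states recovers the spike in polynomial time from every initialization exactly above the signal strength $\tilde\Theta(n^{r/2}/\sqrt N)$. The lower bound covers all objectives that are affine in the data, all temperatures, and all neighborhood graphs of polynomial degree. Thus no lift of near-linear size narrows the local-computational gap by a polynomial factor, and $\tilde\Theta(n^{r/2})$ bits of state are necessary and sufficient to close it. The lower bound comes from a theorem for general Gaussian additive models, which constructs a bottleneck by combining Pr\'ekopa's theorem with an obstacle problem. The upper bound is attained by an explicit Gibbs sampler.
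\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For many high-dimensional estimation problems there is a precise conjecture for the weakest signal that can be recovered in polynomial time. Local methods, such as greedy search and Markov chain Monte Carlo (MCMC), often miss this threshold by a polynomial factor. This is known as a \emph{local-computational gap}.

The known proofs of such gaps concern one landscape at a time, usually the likelihood on the parameter space. They leave open the possibility that the wrong landscape was chosen. Sometimes this is indeed the explanation. Enlarging the state space helps for planted clique \cite{GZ24,GJX23}. For sparse tensor PCA, Lovig, Sheehan, Tsirkas and Zadik \cite{LSTZ25} reach the conjectured threshold in several regimes by combining a larger state space, a regularizer and a carefully chosen initialization. Their motivating question is whether the weakness of local methods is a matter of design or is inherent. A full answer requires optimizing over all landscapes. We carry out this optimization for tensor PCA, for methods that must succeed from every initialization.

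\subsection{Tensor PCA: definition and literature}

\textbf{Model.} Fix $r\ge3$. Let $\theta$ be uniform among the vectors in $\{-1,0,1\}^n$ with $k$ nonzero entries, and let $W\in\RR^{n^r}$ have i.i.d.\ standard Gaussian entries. The model of \cite{LSTZ25} with the Rademacher prior is
\begin{equation}\label{eq:full}
Y=\frac{\lambda}{k^{r/2}}\,\theta^{\otimes r}+W.
\end{equation}
Write $\theta^{\otimes r}_{\ne}$ for $\theta^{\otimes r}$ with every entry that has a repeated index set to zero. The \emph{diagonal-free} model is
\begin{equation}\label{eq:free}
Y=\frac{\lambda}{k^{r/2}}\,\theta^{\otimes r}_{\ne}+W.
\end{equation}
Here, as in planted $r$-XOR, only interactions between distinct coordinates carry signal. The case $k=n$ is ordinary tensor PCA \cite{RM14}.

\textbf{Computational-statistical trade-off.} Recovery is information-theoretically possible above $\lit=\tilde\Theta(\sqrt k)$. Efficient recovery is conjectured to require $\lalg=\tilde\Theta(\min\{k^{r/2},n^{r/4}\})$, and the value $n^{r/4}$ is attained by unfolding the tensor \cite{RM14,HSS15,LZ22}. Passing from \eqref{eq:full} to \eqref{eq:free} deletes an $O(1/k)$ fraction of the squared norm of the signal and does not affect unfolding. It does disable the partial trace, which supplies the warm start in \cite{ADGM17,LSTZ25}.

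\textbf{Local methods.} In the dense spherical model, Langevin dynamics succeeds above $n^{(r-1)/2+o(1)}$ and meets free-energy barriers below it \cite{BGJ20}. Chen, Sheehan and Zadik \cite{CSZ24} found the threshold of low-temperature chains on the parameter space for binary sparse spikes. In both cases the threshold is $\tilde\Theta(\lalg^2/\lit)$. They named this identity the \emph{geometric rule} and asked for its explanation.

\subsection{Main Contribution}

A \emph{lift} of size $N$ is a graph on at most $e^N$ states, with a Hamiltonian
\begin{equation}\label{eq:H}
H_Y(x)=\ip{T(x)}{Y}-V(x).
\end{equation}
The feature map $T$ and the regularizer $V$ are arbitrary and absorb the temperature. Up to an additive constant, these are exactly the log-posteriors of all models $Y\sim\mathcal N(T(x),\mathrm{Id})$ under all priors, however misspecified or overparametrized. A \emph{local chain} moves along the edges and preserves the measure proportional to $e^{H_Y}$. The estimate of $\theta$ is read from its current state. The regularized landscapes of \cite{LSTZ25} are lifts of size $O(n)$. Simulated tempering, parallel tempering and coupled replicas \cite{Bal16} are also local chains on lifts.

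\begin{thm}[Informal version of Theorems \ref{thm:lower}(i) and \ref{thm:upper}]\label{thm:informal}
Consider \eqref{eq:free} with $k=n$, and let $n\le N\le n^{r/2}$. Optimize over all lifts of size $\tilde O(N)$ and polynomial degree, and over all local chains on them. The threshold for polynomial-time recovery from every initialization is
\begin{equation}\label{eq:law}
\lambda_{\mathrm{LOC}}(N)=\tilde\Theta\Big(\frac{n^{r/2}}{\sqrt N}\Big)=\tilde\Theta\Big(\frac{\lalg^2}{\sqrt N}\Big).
\end{equation}
\end{thm}

\textbf{At linear size the gap is inherent.} The parameter space has entropy of order $n=\tilde\Theta(\lit^2)$, so at $N=n$ the law \eqref{eq:law} is the geometric rule. In this model, therefore, the factor $\lit$ in the rule measures the size of the space being searched. No choice of features, regularizer, temperature or moves improves on the rule without enlarging that space polynomially.

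\textbf{Closing the gap has an exact price.} Reaching $\lalg$ requires size $\tilde\Omega(n^{r/2})$. For example, a sampler made of replicas on $\{-1,1\}^n$ needs $\tilde\Omega(n^{r/2-1})$ replicas, however they are coupled. At size $\tilde O(n^{r/2})$, a single reversible chain reaches $\lalg$ for every $r\ge3$, even or odd. It uses no warm start, annealing or averaging.

\textbf{A general bottleneck theorem.} The lower bound follows from Theorem \ref{thm:general}, which applies to every Gaussian additive model with a finitely supported prior. It also gives results for sparse spikes and for the model \eqref{eq:full}.

The usual proof of a bottleneck compares the Gibbs weights of different overlaps with the signal. An arbitrary lift has no distinguished overlap, and its partition function cannot be computed. We instead look for a penalty $\phi\ge0$ such that the Gibbs measure of $H_Y-\phi$, averaged over the noise, is nearly independent of the signal. The averaged weight of each state is jointly log-concave in the signal and the penalty. It is therefore enough to solve a \emph{linear} inequality for $\phi$. This is an obstacle problem for the Markov kernel that connects two replicas in pure noise. Its solution vanishes on almost all of the mass, and the set $\{\phi=0\}$ traps the chain. The argument never uses the norm of $T$, which is why it covers all temperatures.

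\subsection{Further Comparison with Previous Work}

The closest general MCMC lower bound is due to Bandeira et al.\ \cite[Theorem 2.16]{BEH22}. It treats chains on the support of the prior in Gaussian additive models, and it weakens as the inverse temperature grows. The low-temperature bounds of \cite{CSZ24} use a second moment calculation specific to their landscape. Neither result optimizes over lifts.

Dudeja and Hsu \cite{DH24} proved a trade-off for streaming algorithms in asymmetric tensor PCA. In our normalization, $\lambda^2$ times the memory times the number of passes must be at least about $n^r$. Ding, Lin and Fang \cite{DLF26} attain it with memory of order $n^2$ for even $r$. That lower bound becomes vacuous once polynomially many passes are allowed. Ours holds for superpolynomially many steps, each of which may read all of $Y$, and it has the exponent of their \emph{one-pass} bound.

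Das and Schramm \cite{DS26a,DS26b} recently reached $\lalg$ in the model with a diagonal. They average a high-temperature trajectory and restart from a state computed from that average. Averaged gradients were proposed earlier in \cite{BCR20}. These procedures are not local chains in our sense, and their guarantees are compatible with our lower bounds.

Several ingredients are borrowed. Pr\'ekopa's theorem \cite{Pre73} was applied to choice probabilities by Caplin and Nalebuff \cite{CN91}. Our obstacle problem is that of the divisible sandpile \cite{LP09}. The bound on Gaussian barycenters in Lemma \ref{lem:bary} is standard in estimation under communication constraints \cite{BHO20}. Our sampler is modeled on unfolding, and its analysis uses the local stationarity principle of \cite{LMRRW24}.

\subsection{Notation}
We write $\|\cdot\|_q$ for the entrywise $\ell_q$ norm and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable. We set $\cos(z,\theta)=\ip z\theta/(\|z\|_2\|\theta\|_2)$, with value $0$ if $z=0$. A tilde hides powers of $\log n$. Constants $c,C>0$ depend only on $r$ and may change between lines. In statements about tensors, $n$ is sufficiently large.

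\section{Main Results}

\subsection{A lower bound for all lifts of a Gaussian additive model}
Let $\theta$ be any random variable with finite support, let $v=v(\theta)\in\RR^d$, and observe $Y=\lambda v+W$. Here $W\sim\mathcal N(0,\mathrm{Id}_d)$ is independent of $\theta$.

\begin{definition}
A \emph{lift of size $N$ and degree $\Delta$} consists of an undirected graph on a set $\cX$, with $|\cX|\le e^N$ and maximum degree at most $\Delta$, and of maps $T:\cX\to\RR^d$ and $V:\cX\to\RR$. None of these depends on $(\theta,W)$. Its Gibbs measure is $\mu_Y\propto e^{H_Y}$, with $H_Y$ as in \eqref{eq:H}.

A \emph{local chain} is a transition matrix $P$ such that $\mu_YP=\mu_Y$, and $P(x,x')=0$ unless $x'$ equals or neighbors $x$. It may depend on $Y$ in any way and need not be reversible. A \emph{local maximum} is a state with no neighbor of strictly larger $H_Y$.
\end{definition}

Lifts that use independent randomness are covered by conditioning on it. The prior enters our bound through the quantity
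\[
\kappa_q(N)=\sup_Z\big\|\ip{\EE[W\mid Z]}{v}\big\|_{L^q}.
\]
The supremum is over random variables $Z$ with at most $e^N$ values such that $(W,Z)$ is independent of $\theta$. It measures how well a short description of pure noise can align with the signal by chance.

\begin{thm}\label{thm:general}
Let $q\ge2$, and consider a lift of size $N$ and degree $e^q$. Let $\cR_\theta\subseteq\cX$ be target sets with $\PP(x\in\cR_\theta)\le e^{-5q}$ for every $x\in\cX$. Suppose that
\begin{equation}\label{eq:cond}
\lambda\,\kappa_q(2N)\le e^{-12}q.
\end{equation}
Then each of the following holds with probability at least $1-6e^{-q}$ over $(\theta,W)$.
\begin{enumerate}
\item[(a)] There is an initial distribution from which every local chain visits $\cR_\theta$ within $e^q$ steps with probability at most $2e^{-q}$.
\item[(b)] $H_Y$ has a local maximum outside $\cR_\theta$.
\end{enumerate}
\end{thm}

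Part (b) is the zero-temperature statement. It applies to greedy and randomized greedy search with any rule for choosing among improving moves.

\begin{remark}
Lemma \ref{lem:bary} gives $\kappa_q(N)\le\sqrt{2N+q}\,\sup_{\|b\|_2=1}\|\ip bv\|_{L^q}$. A lift can thus avoid the theorem only by being large, or if some fixed direction correlates unusually well with the signal. The three initializations of \cite{LSTZ25} all use directions of this kind: very sparse vectors, the all-ones vector and the partial trace.
\end{remark}

\subsection{Negative results for tensor PCA}
Equip the lift with any decoder $\hat\theta:\cX\to\RR^n$ that does not depend on the data, and take
\begin{equation}\label{eq:target}
\cR_\theta=\big\{x:\ |\cos(\hat\theta(x),\theta)|\ge\sqrt{12q/k}\big\}.
\end{equation}

\begin{thm}\label{thm:lower}
There is $c=c(r)>0$ with the following property. Let $\log n\le q\le n$. Conclusions (a) and (b) of Theorem \ref{thm:general} hold for every lift of size $N$ and degree $e^q$, with the targets \eqref{eq:target}, in each of these cases.
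\begin{enumerate}
\item[(i)] Model \eqref{eq:free}, with $k=n\le N$ and $\lambda\le c\,q^{1-r/2}\,n^{r/2}/\sqrt N$.
\item[(ii)] Model \eqref{eq:free}, with any $k$ and $\lambda\le c\,q^{-r}\,k^{r/2}/\sqrt{1+kN/n}$.
\item[(iii)] Model \eqref{eq:full}, with $k=n\le N$, $q=\sqrt n$ and $\lambda\le c\,n^{r/4}\sqrt{n/N}$.
\end{enumerate}
\end{thm}

Taking $q=\log^2n$ in (i) gives the negative half of Theorem \ref{thm:informal}. If $\lambda$ is polynomially below \eqref{eq:law}, the time bound is $\exp(n^{\Omega(1)})$.

By (ii), lifts of size $\tilde O(n)$ need $\lambda=\tilde\Omega(k^{(r-1)/2})$. They therefore have a polynomial gap whenever $k\ge n^{r/(2r-2)+\Omega(1)}$. We do not have a matching upper bound in this range unless $k=n^{1-o(1)}$.

By (iii), even with the diagonal present, every lift of size $O(n)$ needs time $e^{\sqrt n}$ at a small constant multiple of $n^{r/4}$. Spectral methods still run in polynomial time there \cite{KX26}.

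\begin{remark}[The initialization cannot be left to the designer]
Take a deterministic machine with a clock that reads $Y$ through comparisons $\ip bY>c$. Let the states be its configurations, join each to its successor, and let $H_Y$ be a very large multiple of the clock. At a comparison, insert two intermediate states whose values differ from the current one by $\pm(\ip bY-c)$. Greedy search from the initial configuration then runs the machine. The spectral method on the $n\times n^{r-1}$ unfolding needs only $\tilde O(n)$ memory. Hence a bound for all lifts, such as (i), has to concern unfavorable initializations.
\end{remark}

\subsection{A matching Gibbs sampler}\label{sec:sampler}
Let $k=n\le N\le n^{r/2}$, and set
\begin{gather*}
R=\lceil\max\{N,n\log^4n\}\rceil,\qquad \Lambda=n\log^3n,\qquad a=\sqrt{\Lambda/R},\qquad \lambda_0=a\,n^{(r-1)/2},\\
\varepsilon=(\log n)^{-1/2},\qquad \eta=n^{-r-1},\qquad \gamma=R+(1-2\varepsilon)\Lambda.
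\end{gather*}
If $\lambda\ge\lambda_0$, we reduce the signal strength to exactly $\lambda_0$ by forming $\tilde Y=(\lambda_0/\lambda)Y+(1-\lambda_0^2/\lambda^2)^{1/2}W'$, where $W'$ is an independent copy of $W$.

Let $\cJ$ be the set of $(r-1)$-tuples of distinct indices. For $J\in\cJ$, let $y_J=(\tilde Y_{i,J})_{i\le n}\in\RR^n$ be the corresponding fiber. Fix disjoint blocks $\cJ_1,\dots,\cJ_R\subseteq\cJ$, each of size $B=\lfloor|\cJ|/R\rfloor$.

A state $x$ consists of a vector $z\in\Omega=\{z\in\eta\mathbb Z^n:\|z\|_2\le1\}$ and $R$ \emph{pointers} $(s_j,J_j)\in\{-1,1\}\times\cJ_j$. The decoder is $\hat\theta(x)=z$, and the Hamiltonian is
\begin{equation}\label{eq:pointer}
H(x)=\sum_{j=1}^Rs_j\ip{y_{J_j}}{z}-\frac\gamma2\|z\|_2^2.
\end{equation}
Two states are neighbors if they differ in one pointer, or by $\eta$ in one coordinate of $z$. Given $W'$, this is a lift of size $O(N\log^5n)$ and degree $3n^{r-1}$. Algorithm \ref{alg} is a reversible local chain on it, and each step takes polynomial time.

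\begin{algorithm}
\caption{Gibbs sampler for the Hamiltonian \eqref{eq:pointer}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Any initial state $x$, and a horizon $M\in\mathbb N$
\STATE Draw $t$ uniformly from $\{0,\dots,M-1\}$
\FOR{$t$ steps}
\STATE Choose uniformly among the $R$ pointers and the $2n$ vectors $\pm\eta e_i$
\IF{pointer $j$ is chosen}
\STATE Redraw it as $(s,J)\in\{-1,1\}\times\cJ_j$ with probability proportional to $e^{s\ip{y_J}{z}}$
\ELSE
\STATE Add the chosen vector to $z$ to form a proposal $x'$
\STATE If $x'$ is a state, accept it with probability $(1+e^{H(x)-H(x')})^{-1}$
\ENDIF
\ENDFOR
\RETURN $z$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Consider \eqref{eq:full} or \eqref{eq:free}, with $k=n\le N\le n^{r/2}$ and $\lambda\ge n^{r/2}(\log n)^{3/2}/\sqrt N$. There is $C=C(r)$ such that the following holds with probability $1-o(1)$ over $(\theta,W,W')$. For every initial state and every $M\ge n^C$, the output of Algorithm \ref{alg} satisfies
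\[
\EE\cos^2(z,\theta)\ge1-\frac{17}{\sqrt{\log n}},
\]
where the expectation is over the randomness of the algorithm.
\end{thm}

\begin{remark}
Theorem \ref{thm:informal} also holds for recovering $\theta^1$ in asymmetric tensor PCA, whose spike is $\theta^1\otimes\dots\otimes\theta^r$ with independent uniform sign vectors. No entries need to be deleted there. Lemma \ref{lem:chaos}(i) holds with the same proof, and Section \ref{sec:upper} applies with $u_J=u=\theta^1/\sqrt n$.
\end{remark}

\section{Proof of Theorem \ref{thm:general}}

\subsection{Notation}
The following objects are defined from pure noise and do not depend on $\theta$. Given $W$, draw $X\sim\mu_W$. Let $p(x)=\EE\mu_W(x)>0$ be the law of $X$. Write $\EE_x$ for expectation given $X=x$, so that
\[
\EE_xF=\frac{\EE[F(W)\mu_W(x)]}{p(x)}.
\]
Define the Markov kernel $K(x,x')=\EE_x\mu_W(x')$. The weights $p(x)K(x,x')=\EE[\mu_W(x)\mu_W(x')]$ are positive and symmetric. For $\phi:\cX\to\RR$, write $\mu_y(\phi)=\sum_x\mu_y(x)\phi(x)$, so that $K\phi(x)=\EE_x\mu_W(\phi)$. Let $\mu_y^\phi\propto e^{H_y-\phi}$.

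Set $\Delta=e^q$ and $\delta=e^{-6q}$. For a directed edge $(x,x')$, let
\[
\alpha_{xx'}(y)=\min\{1,e^{H_y(x')-H_y(x)}\}.
\]
Call the edge \emph{heavy} if $\EE_x\alpha_{xx'}>\delta$, and \emph{light} otherwise. For a light edge, continuity gives $c_{xx'}\ge0$ such that
\[
\psi_{xx'}(y)=\min\{1,e^{c_{xx'}+H_y(x')-H_y(x)}\}\qquad\text{satisfies}\qquad\EE_x\psi_{xx'}=\delta.
\]
The function $\psi_{xx'}$ is log-concave, and $\alpha_{xx'}\le\psi_{xx'}\le1$.

For fixed $\theta$, the signal enters through
\[
g(x)=\lambda\ip{\EE_xW}{v},\qquad g(x,x')=\frac\lambda\delta\ip{\EE_x[\psi_{xx'}(W)W]}{v}\quad\text{for light edges}.
\]
Note that $\sum_xp(x)g(x)=\lambda\ip{\EE W}v=0$.

\subsection{Proof of the theorem}
We use three key lemmas, proved in Section \ref{sec:keygeneral}. The first bounds a planted and penalized average by its linearization at pure noise.

\begin{lem}[``The linearization is an upper bound'']\label{lem:tangent}
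Fix $v\in\RR^d$, $x\in\cX$, $\phi:\cX\to\RR$ and a log-concave $\psi:\RR^d\to(0,1]$. With $Y=\lambda v+W$,
\[
\EE_W[\psi(Y)\mu_Y^\phi(x)]\le p(x)\,\EE_x[\psi]\,\exp\bigg(\frac{\EE_x\big[\psi(W)\big(\lambda\ip Wv+\mu_W(\phi)\big)\big]}{\EE_x[\psi]}-\phi(x)\bigg).
\]
\end{lem}

\begin{lem}[``A rarely active penalty suffices'']\label{lem:obstacle}
Let $g:\cX\to\RR$ satisfy $\sum_xp(x)g(x)=0$. There is $\phi\ge0$, with nonempty zero set $A$, such that $g+K\phi-\phi\le2q$ everywhere and
\[
q\,p(A^c)+\sum_{x\in A}p(x)K\phi(x)\le\sum_xp(x)(g(x)-q)_+.
\]
\end{lem}

\begin{lem}[``The linear response is rarely large'']\label{lem:tails}
Under \eqref{eq:cond},
\[
\EE_\theta\sum_xp(x)(g(x)-q)_+\le q\delta^2,\qquad
\EE_\theta\sum_{(x,x')\text{ light}}p(x)\mathbf 1\{g(x,x')>q\}\le\Delta\delta.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\textbf{Step 1: the trap.} For each $\theta$, take $\phi$ and $A$ from Lemma \ref{lem:obstacle}. They do not depend on $W$. By Lemma \ref{lem:tails},
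\begin{equation}\label{eq:small}
\EE_\theta\,p(A^c)\le\delta^2,\qquad\EE_\theta\sum_{x\in A}p(x)K\phi(x)\le q\delta^2.
\end{equation}
Let $\tilde\mu=\mu_Y^\phi$. Lemma \ref{lem:tangent} with $\psi=1$ gives, for every $\theta$ and $x$,
\begin{equation}\label{eq:dom}
\EE_W\tilde\mu(x)\le p(x)e^{g(x)+K\phi(x)-\phi(x)}\le e^{2q}p(x).
\end{equation}
Since $p$ does not depend on $\theta$, it follows that
\begin{equation}\label{eq:masses}
\EE\tilde\mu(A^c)\le e^{-10q},\qquad\EE\tilde\mu(\cR_\theta)\le e^{-3q}.
\end{equation}

\textbf{Step 2: the flow out of the trap.} Let $\partial A$ be the set of directed edges from $A$ to $A^c$, and set
\[
\Phi=\sum_{(x,x')\in\partial A}\tilde\mu(x)\alpha_{xx'}(Y).
\]
We cover $\partial A$ by four classes, and show that each contributes at most $e^{2q}\Delta\delta=e^{-3q}$ to $\EE\Phi$. By \eqref{eq:dom} and $\alpha_{xx'}\le1$, for the first three classes it suffices to show that the sum of $p(x)$ over the class has expectation at most $\Delta\delta$.
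\begin{enumerate}
\item \emph{Heavy edges.} Here $p(x')\ge\EE[\mu_W(x)\alpha_{xx'}(W)]>\delta p(x)$. The sum is therefore at most $\Delta p(A^c)/\delta$, and \eqref{eq:small} applies.
\item \emph{Edges with $K\phi(x)>q\delta$.} The sum is at most $\frac{\Delta}{q\delta}\sum_{x\in A}p(x)K\phi(x)$, and \eqref{eq:small} applies again.
\item \emph{Light edges with $g(x,x')>q$.} This is the second bound of Lemma \ref{lem:tails}.
\item \emph{All other edges.} These are light. Use $\alpha_{xx'}\le\psi_{xx'}$ and apply Lemma \ref{lem:tangent} with $\psi=\psi_{xx'}$. Since $\psi\le1$ and $\phi\ge0$, we have $\EE_x[\psi\,\mu_W(\phi)]\le K\phi(x)$. Thus
\[
\EE_W[\tilde\mu(x)\alpha_{xx'}(Y)]\le p(x)\,\delta\,e^{g(x,x')+K\phi(x)/\delta}\le e^{2q}\delta\,p(x).
\]
Summing over edges gives at most $e^{2q}\Delta\delta$.
\end{enumerate}
Hence $\EE\Phi\le4e^{-3q}$.

Because $\phi=0$ on $A$, the measure $\nu=\mu_Y(\,\cdot\mid A)$ equals $\tilde\mu(\,\cdot\mid A)$. Define
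\begin{equation}\label{eq:leak}
L=\nu(\cR_\theta)+\sum_{(x,x')\in\partial A}\nu(x)\alpha_{xx'}(Y).
\end{equation}
Then $\min\{1,L\}\le\tilde\mu(A^c)+\tilde\mu(A)L\le\tilde\mu(A^c)+\tilde\mu(\cR_\theta)+\Phi$. Together with \eqref{eq:masses}, this gives
\begin{equation}\label{eq:EL}
\EE\min\{1,L\}\le6e^{-3q}.
\end{equation}

\textbf{Step 3: proof of (a).} By Markov's inequality, $L\le e^{-2q}$ with probability at least $1-6e^{-q}$. Start any local chain $(X_t)$ from $\nu$. Stationarity of $\mu_Y$ implies $\sum_{x\in A}\nu(x)P(x,x')\le\nu(x')$ for $x'\in A$. By induction,
\[
\PP(X_0,\dots,X_t\in A,\ X_t=x)\le\nu(x).
\]
Stationarity also implies $\mu_Y(x)P(x,x')\le\mu_Y(x')$, and so $P(x,x')\le\alpha_{xx'}(Y)$. The probability of leaving $A$ or visiting $\cR_\theta$ by time $t$ is therefore at most $(t+1)L$. For $t\le e^q$ this is at most $2e^{-q}$.

\textbf{Step 4: proof of (b).} For $\beta\in\mathbb N$, the lift $(\beta T,\beta V)$ satisfies the same hypotheses. Let $L_\beta$ be its value of \eqref{eq:leak}. Suppose that $(\theta,W)$ is such that all local maxima of $H_Y$ lie in $\cR_\theta$.

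Fix any nonempty $A\subseteq\cX$. As $\beta\to\infty$, the Gibbs measure conditioned on $A$ concentrates on the maximizers of $H_Y$ over $A$. Each such maximizer $x$ either lies in $\cR_\theta$ or has a strictly better neighbor $x'$. In the second case $x'\notin A$ and $\alpha_{xx'}=1$. Thus the expression \eqref{eq:leak} for this $A$ has lower limit at least $1$. There are finitely many sets $A$, so $\liminf_\beta L_\beta\ge1$. By Fatou's lemma and \eqref{eq:EL}, such pairs $(\theta,W)$ have probability at most $6e^{-3q}$.
\end{proof}

\subsection{Proofs of Key Lemmas}\label{sec:keygeneral}

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
Pr\'ekopa's theorem \cite{Pre73} states that if $f(y,s)$ is jointly log-concave, then $s\mapsto\int f(y,s)\,dy$ is log-concave. Apply it to
\[
F(s)=(2\pi)^{-d/2}\int e^{-\|y-s\lambda v\|_2^2/2}\,\psi(y)\,\mu_y^{s\phi}(x)\,dy.
\]
The integrand is jointly log-concave, because
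\[
\log\mu_y^{s\phi}(x)=H_y(x)-s\phi(x)-\log\sum_{x'}e^{H_y(x')-s\phi(x')}
\]
and each $H_y(x')$ is affine in $y$. Hence $F(1)\le F(0)\exp(F'(0)/F(0))$. We have $F(0)=p(x)\EE_x\psi$, and differentiation under the integral gives
\[
F'(0)=p(x)\,\EE_x\big[\psi(W)\big(\lambda\ip Wv+\mu_W(\phi)-\phi(x)\big)\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:obstacle}]
Over $\phi\ge0$, minimize
\[
Q(\phi)=\frac14\sum_{x,x'}p(x)K(x,x')(\phi(x)-\phi(x'))^2+\sum_xp(x)(2q-g(x))\phi(x).
\]
Subtracting $\min\phi$ from $\phi$ lowers $Q$ by $2q\min\phi$. When $\min\phi=0$, the first term is at least a positive multiple of $(\max\phi)^2$, since all the weights are positive. So a minimizer exists, and its zero set $A$ is nonempty.

At the minimizer, the partial derivative $p(x)(\phi-K\phi+2q-g)(x)$ is nonnegative for all $x$ and vanishes for $x\notin A$. This proves the first claim. Since $p$ is stationary for $K$, we have $\sum_xp(x)(\phi-K\phi)(x)=0$, and therefore
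\[
\sum_{x\notin A}p(x)(g(x)-2q)=\sum_{x\notin A}p(x)(\phi-K\phi)(x)=\sum_{x\in A}p(x)K\phi(x).
\]
Adding $q\,p(A^c)$ to both sides proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tails}]
The variable $X$ is admissible in the definition of $\kappa_q(2N)$. So \eqref{eq:cond} gives $\EE|g(X)/q|^q\le e^{-12q}=\delta^2$. The first bound follows from $(g-q)_+\le q|g/q|^q$.

For the second bound, define $Z$ as follows. Given $W$ and $X=x$, set $Z=(x,x')$ with probability $\psi_{xx'}(W)/\Delta$ for each light edge leaving $x$. Set $Z=(x,x)$ with the remaining probability. Then $Z$ takes at most $e^{2N}$ values. For a light edge,
\[
\PP(Z=(x,x'))=p(x)\delta/\Delta,\qquad\lambda\ip{\EE[W\mid Z=(x,x')]}{v}=g(x,x').
\]
By \eqref{eq:cond} and Markov's inequality, $\lambda\ip{\EE[W\mid Z]}v>q$ with probability at most $\delta^2$. Multiplying by $\Delta/\delta$ gives the claim.
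\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Proof of the theorem}
It remains to bound $\kappa_q$, for which we use two lemmas.

\begin{lem}\label{lem:bary}
Let $Z$ take at most $e^N$ values, let $b=\EE[W\mid Z]\in\RR^d$, and let $q\ge2$. Then
\[
\big\|\,\|b\|_2\big\|_{L^q}\le\sqrt{2N+q},\qquad\big\|\,\|b\|_q\big\|_{L^q}\le d^{1/q}\sqrt q.
\]
\end{lem}

\begin{lem}\label{lem:chaos}
Fix $b\in\RR^{n^r}$ and $q\ge\log n$.
\begin{enumerate}
\item[(i)] If $k=n$, then $\|\ip b{\theta^{\otimes r}_{\ne}}\|_{L^q}\le Cq^{r/2}\|b\|_2$.
\item[(ii)] For every $k$, $\|\ip b{\theta^{\otimes r}_{\ne}}\|_{L^q}\le Cq^r\big(\sqrt{k/n}\,\|b\|_2+\|b\|_q\big)$.
\item[(iii)] If $k=n$ and $q=\sqrt n$, then $\|\ip b{\theta^{\otimes r}}\|_{L^q}\le Cn^{r/4}\|b\|_2$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Hoeffding's inequality, applied conditionally on the support of $\theta$, gives $\PP(x\in\cR_\theta)\le2e^{-6q}\le e^{-5q}$ for every $x$.

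Now apply Lemma \ref{lem:chaos} conditionally on $Z$, and then Lemma \ref{lem:bary}, using $n^{r/q}\le e^r$. In the three cases, $\kappa_q(2N)$ is respectively at most
\[
C(q/n)^{r/2}\sqrt N,\qquad Cq^{r+1/2}k^{-r/2}\sqrt{1+kN/n},\qquad Cn^{-r/4}\sqrt N.
\]
In each case \eqref{eq:cond} holds if $c$ is small enough.
\end{proof}

\subsection{Proofs of Key Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:bary}]
Let $\pi_z=\PP(Z=z)>0$, and let $b_z$ be the corresponding value of $b$. By Jensen's inequality,
\[
e^{\|b_z\|_2^2}\le\EE[e^{\ip{b_z}W}\mid Z=z]\le e^{\|b_z\|_2^2/2}/\pi_z.
\]
So $\|b_z\|_2^2\le2\log(1/\pi_z)$. Also $\PP(\log(1/\pi_Z)>N+t)\le e^{-t}$ for $t\ge0$. A standard exponential variable has $L^{q/2}$ norm at most $q/2$, which gives the first bound. The second follows from $\EE\|b\|_q^q\le\EE\|W\|_q^q\le d\,q^{q/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:chaos}]
Bonami's inequality \cite[Theorem 9.21]{OD14} gives $\|f\|_{L^q}\le q^{j/2}\|f\|_{L^2}$ for $q\ge2$ and any polynomial $f$ of degree at most $j$ in independent uniform signs.

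Let $k=n$. A tuple in $[n]^r$ contributes to the monomial $\prod_{i\in S}\theta_i$, where $S$ is the set of indices that it contains an odd number of times. A given $S$ of size $j$ arises from at most $r!\,n^{(r-j)/2}$ tuples. By Cauchy--Schwarz and Bonami's inequality, the degree-$j$ part of $\ip b{\theta^{\otimes r}}$ has $L^q$ norm at most $Cq^{j/2}n^{(r-j)/4}\|b\|_2$. The case $j=r$ is (i). Summing over $j$ at $q=\sqrt n$ gives (iii).

For (ii), let $\rho=k/n$, and let $\xi_i$ be independent, equal to each of $\pm1$ with probability $\rho/2$ and to $0$ otherwise. Conditioned on having $k$ nonzero entries, $\xi$ has the law of $\theta$. This event has probability at least $1/(n+1)$, and $(n+1)^{1/q}\le C$. So it suffices to prove the bound for $\xi$.

Write $[b]=\sqrt\rho\,\|b\|_2+\|b\|_q$. Bernstein's inequality gives $\|\ip f\xi\|_{L^q}\le C_0q[f]$ for every vector $f$, with $C_0$ absolute. We claim that for independent vectors $\xi^1,\dots,\xi^j$ of this type, of any dimensions,
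\begin{equation}\label{eq:decoupled}
\|\ip b{\xi^1\otimes\dots\otimes\xi^j}\|_{L^q}\le(3C_0q)^j[b].
\end{equation}
Let $b_i$ be the slices of $b$ in the first index, and let $f_i=\ip{b_i}{\xi^2\otimes\dots\otimes\xi^j}$. Conditioning on $f$ and using Minkowski's inequality bounds the left side of \eqref{eq:decoupled} by
\[
C_0q\Big(\sqrt\rho\,\Big(\sum_i\|f_i\|_{L^q}^2\Big)^{1/2}+\Big(\sum_i\|f_i\|_{L^q}^q\Big)^{1/q}\Big).
\]
We have $\sqrt\rho\,(\sum_i[b_i]^2)^{1/2}\le2\sqrt\rho\,\|b\|_2\le2[b]$ and $(\sum_i[b_i]^q)^{1/q}\le[b]$. So \eqref{eq:decoupled} follows by induction on $j$.

Finally, assign each index independently and uniformly to one of $r$ classes $I_1,\dots,I_r$. Then
\[
\ip b{\xi^{\otimes r}_{\ne}}=r^r\,\EE_I\sum_{i_1\in I_1,\dots,i_r\in I_r}b_{i_1\dots i_r}\xi_{i_1}\cdots\xi_{i_r}.
\]
Apply \eqref{eq:decoupled} for each fixed assignment and use the triangle inequality.
\end{proof}

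\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

\subsection{Notation}
We use the parameters of Section \ref{sec:sampler}. The assumptions give $\lambda\ge\lambda_0$ and $R\le2n^{r/2}$. We also have
\begin{equation}\label{eq:params}
a^2\le1/\log n,\qquad R/B\le Cn.
\end{equation}
Fix $\theta$ and let $u=\theta/\sqrt n$. The fibers are independent, with $y_J\sim\mathcal N(\pm a\,u_J,\mathrm{Id}_n)$. In model \eqref{eq:full}, $u_J=u$. In model \eqref{eq:free}, $u_J$ is $u$ with the coordinates in $J$ set to zero. In both models, $\|u_J\|_2\le1$ and $\|u_J-u\|_2\le\sqrt{r/n}$. Moreover $\omega=\ip{u_J}u$ does not depend on $J$ and is at least $1-r/n$.

Let $\mu\propto e^H$. Under $\mu$ the pointers are independent given $z$. The marginal of $z$ is $w\propto e^\ell$ on $\Omega$, where
\[
\ell(z)=\sum_{j=1}^R\log F_j(z)-\frac\gamma2\|z\|_2^2,\qquad F_j(z)=\frac1B\sum_{J\in\cJ_j}\cosh\ip{y_J}z.
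\]
The event $\mathcal E=\{\max_J\|y_J\|_2\le2\sqrt n\}$ has probability $1-o(1)$. On $\mathcal E$, the derivatives of $\log F_j$ are cumulants of a random vector of norm at most $2\sqrt n$. Hence, on the unit ball,
\begin{equation}\label{eq:smooth}
\text{the first three derivatives of $\ell$ have operator norm at most }CRn^{3/2}\le Cn^r.
\end{equation}

\subsection{Proof of the theorem}
The first key lemma describes the effective landscape $\ell$. The second shows that the output law is locally proportional to $w$, whether or not the chain has mixed.

\begin{lem}[``The landscape is convex along the signal'']\label{lem:landscape}
With probability $1-o(1)$, the event $\mathcal E$ holds and, for all $z\in\RR^n$ with $\|z\|_2\le1$,
\[
\partial_u^2\ell(z)\ge\varepsilon\Lambda,\qquad-\ip z{\nabla\ell(z)}\ge\Lambda\big(\|z\|_2^2-\ip zu^2-3\varepsilon\big).
\]
\end{lem}

\begin{lem}[``The output is locally stationary'']\label{lem:local}
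Assume $\mathcal E$. Let $\pi$ be the law of the output from any initial state, and let $h=\pi/w$. If $M\ge n^C$ for a large enough $C$, then
\[
\cD:=\sum_{(z,z')}w(z)|h(z)-h(z')|\le\eta^2,
\]
where the sum is over ordered pairs of lattice neighbors in $\Omega$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Work on the event of Lemma \ref{lem:landscape}.

\textbf{Step 1: the output is not small.} Let $m=\lfloor1/(4\eta\sqrt n)\rfloor$, so that $\|m\eta\theta\|_2\in[1/5,1/4]$. For $z\in\Omega$ with $\|z\|_2\le1/2$, choose a sign $\sigma$ with $\sigma\,\partial_u\ell(z)\ge0$. By Lemma \ref{lem:landscape},
\[
\ell(z+\sigma su)\ge\ell(z)+\varepsilon\Lambda s^2/2\qquad\text{for }0\le s\le1/4.
\]
In particular, $z^*=z+\sigma m\eta\theta$ satisfies $w(z^*)\ge e^{\varepsilon\Lambda/50}w(z)$.

Join $z$ to $z^*$ by a lattice path made of $m$ sweeps. Each sweep adds $\sigma\eta\theta_ie_i$ for $i=1,\dots,n$ in order. The path stays within $\eta\sqrt n$ of the segment $[z,z^*]$. So it lies in $\Omega$, and by \eqref{eq:smooth} all its points have weight at least $w(z)/2$. Telescoping $h$ along the path and multiplying by $w(z)$ gives
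\[
\pi(z)\le e^{-\varepsilon\Lambda/50}\pi(z^*)+2\sum_{(z',z'')\text{ on the path}}w(z')|h(z')-h(z'')|.
\]
Each point is the endpoint of at most two paths. A directed edge determines $\sigma$ and its own position within a sweep, so it lies on at most $m$ paths. Summing over $z$ and using Lemma \ref{lem:local},
\begin{equation}\label{eq:notsmall}
\pi(\|z\|_2\le1/2)\le2e^{-\varepsilon\Lambda/50}+2m\cD\le\varepsilon.
\end{equation}

\textbf{Step 2: the orthogonal part of the output is small.} For $z\in\Omega$ with $z_i\ne0$, let $z^i=z-\eta\,\mathrm{sgn}(z_i)e_i$, which also lies in $\Omega$. Under $z\mapsto z^i$, a point with nonzero $i$th coordinate has at most one preimage. A point with zero $i$th coordinate has at most two. Hence
\begin{equation}\label{eq:shift}
\sum_{z:\,z_i\ne0}|z_i|\,\pi(z^i)\le\EE_\pi|z_i|+2\eta.
\end{equation}
On the other hand, $e^s\ge1+s$ and \eqref{eq:smooth} give
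\begin{align*}
\pi(z^i)&\ge\pi(z)e^{\ell(z^i)-\ell(z)}-w(z^i)|h(z^i)-h(z)|\\
&\ge\pi(z)\big(1-\eta\,\mathrm{sgn}(z_i)\,\partial_i\ell(z)-Cn^r\eta^2\big)-w(z^i)|h(z^i)-h(z)|.
\end{align*}
Multiply by $|z_i|\le1$, sum over $z$ and $i$, and compare with \eqref{eq:shift}. This yields
\[
-\EE_\pi\ip z{\nabla\ell(z)}\le2n+Cn^{r+1}\eta+\cD/\eta\le3n.
\]
By Lemma \ref{lem:landscape}, $\EE_\pi[\|z\|_2^2-\ip zu^2]\le3\varepsilon+3n/\Lambda\le4\varepsilon$.

If $\|z\|_2>1/2$, then $1-\cos^2(z,\theta)\le4(\|z\|_2^2-\ip zu^2)$. Combining this with \eqref{eq:notsmall} gives $\EE_\pi[1-\cos^2(z,\theta)]\le17\varepsilon$.
\end{proof}

\subsection{Proofs of Key Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:landscape}]
\textbf{Step 1: the averaged landscape.} Fix $z$ in the unit ball and let $x_J=a\ip{u_J}z$, so that $|x_J|\le a$. Then
\[
\EE F_j(z)=e^{\|z\|_2^2/2}\,\frac1B\sum_{J\in\cJ_j}\cosh x_J.
\]
Using $|\sinh x|\le|x|\cosh x$, we obtain
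\begin{align}
\ip z{\nabla\log\EE F_j}&=\|z\|_2^2+\frac{\sum_Jx_J\sinh x_J}{\sum_J\cosh x_J}\le\|z\|_2^2+a^2\big(\ip zu^2+2\sqrt{r/n}\big),\label{eq:pop1}\\
\partial_u^2\log\EE F_j&=1+a^2\omega^2\bigg(1-\Big(\frac{\sum_J\sinh x_J}{\sum_J\cosh x_J}\Big)^2\bigg)\ge1+a^2\omega^2(1-a^2).\label{eq:pop2}
\end{align}

\textbf{Step 2: concentration at a fixed $z$.} Put $t_J=\ip{y_J}z$ and $\tau_J=\ip{y_J}u$. These are Gaussian, with variances and absolute means at most $1$. Writing a bar for the average over $\cJ_j$,
\[
\ip z{\nabla\log F_j}=\frac{\overline{t\sinh t}}{\overline{\cosh t}},\qquad
\partial_u^2\log F_j=\frac{\overline{\tau^2\cosh t}}{\overline{\cosh t}}-\bigg(\frac{\overline{\tau\sinh t}}{\overline{\cosh t}}\bigg)^2.
\]
Let $U_j$ denote either one of these two quantities. Let $U_j^*$ be the same expression with each average replaced by its mean. This is the left side of \eqref{eq:pop1} or \eqref{eq:pop2}.

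Each average consists of $B$ independent terms with bounded moments of every fixed order. It is therefore within $O(B^{-1/2})$ of its mean in every fixed $L^s$ norm. The denominator is at least $1$. On the convex region where this holds, both expressions have first and second derivatives of polynomial growth in the averages. Taylor expansion about the means gives
\begin{equation}\label{eq:taylor}
|\EE U_j-U_j^*|\le C/B,\qquad\|U_j-\EE U_j\|_{L^4}\le C/\sqrt B.
\end{equation}

The first quantity lies in $[0,\max_J|t_J|]$. The second is the variance of $s_j\tau_{J_j}$ under $\mu(\,\cdot\mid z)$, so it lies in $[0,\max_J\tau_J^2]$. In both cases $\EE e^{U_j/8}\le CB\le Cn^r$. Let $\beta=1/\log n$ and $D_j=U_j-\EE U_j$. Jensen's inequality gives $e^{2\beta\EE U_j}\le\EE e^{2\beta U_j}\le C$, and hence $\EE e^{2\beta|D_j|}\le C$. By Cauchy--Schwarz and \eqref{eq:taylor},
\[
\EE e^{\pm\beta D_j}\le1+\frac{\beta^2}2\EE\big[D_j^2e^{\beta|D_j|}\big]\le1+\frac CB.
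\]
The blocks are independent and $R/B\le Cn$. So Chernoff's bound gives, for any constant $C_1$,
\[
\PP\Big(\Big|\sum_jD_j\Big|>C_1n\log^2n\Big)\le2\exp(-C_1n\log n+Cn).
\]

\textbf{Step 3: uniformity.} Take an $\eta$-net of the unit ball with at most $(3/\eta)^n$ points, and take $C_1$ large. By a union bound and \eqref{eq:taylor}, with probability $1-o(1)$,
\[
\Big|\sum_j(U_j-U_j^*)\Big|\le Cn\log^2n=\frac{C\Lambda}{\log n}
\]
for both quantities and at all points of the net. Now sum \eqref{eq:pop1} and \eqref{eq:pop2} over $j$, and use $Ra^2=\Lambda$, \eqref{eq:params} and $\gamma=R+(1-2\varepsilon)\Lambda$. On the net, this gives
\[
\partial_u^2\ell\ge2\varepsilon\Lambda-\frac{C\Lambda}{\log n},\qquad
-\ip z{\nabla\ell}\ge\Lambda\big(\|z\|_2^2-\ip zu^2-2\varepsilon\big)-\frac{C\Lambda}{\log n}.
\]
On $\mathcal E$, the bound \eqref{eq:smooth} extends these inequalities to the whole ball with an additional error $O(1)$. Since $\varepsilon\log n\to\infty$, the lemma follows.
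\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
For each $i$, split the edges that change $z_i$ into two matchings, according to the parity of the smaller value of $z_i/\eta$. Associate to each matching the kernel that resamples from $\mu$ within matched pairs and fixes unmatched states. The two moves $\pm\eta e_i$ of Algorithm \ref{alg} have the same average as these two kernels. Thus one step of the algorithm is the average of $R+2n$ kernels $\Pi$, each of which resamples from $\mu$ within the cells of a partition.

For such a kernel, the chain rule gives $\KL(\nu\|\mu)=\KL(\nu\|\nu\Pi)+\KL(\nu\Pi\|\mu)$. Let $\nu_t$ be the law of the chain at time $t$. By convexity,
\[
\KL(\nu_{t+1}\|\mu)\le\KL(\nu_t\|\mu)-\frac1{R+2n}\sum_\Pi\KL(\nu_t\|\nu_t\Pi).
\]
On $\mathcal E$, every initial state has $\KL(\nu_0\|\mu)\le\log|\cX|+2\max|H|\le n^{r+1}$. Sum over $t<M$ and apply Pinsker's and Jensen's inequalities. The average $\bar\nu=\frac1M\sum_{t<M}\nu_t$ then satisfies
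\[
\|\bar\nu-\bar\nu\Pi\|_1\le\zeta:=\sqrt{2(R+2n)n^{r+1}/M}\qquad\text{for every }\Pi.
\]

The $z$-marginal of $\bar\nu$ is $\pi$. Applying the $R$ pointer kernels in turn therefore maps $\bar\nu$ to the measure $\nu'(x)=h(z)\mu(x)$. Markov kernels contract the $\ell_1$ norm, so $\|\bar\nu-\nu'\|_1\le R\zeta$. Consequently $\|\nu'-\nu'\Pi\|_1\le(2R+1)\zeta$ for every $\Pi$. For the kernel of a matching,
\[
\|\nu'-\nu'\Pi\|_1=\sum_{\{x,x'\}\text{ matched}}\frac{2\mu(x)\mu(x')}{\mu(x)+\mu(x')}\,|h(z)-h(z')|.
\]
On $\mathcal E$, matched states satisfy $|H(x)-H(x')|\le\eta(2R\sqrt n+\gamma)\le\log2$. So the fraction is at least $\frac49(\mu(x)+\mu(x'))$. Summing over the pointers and over the $2n$ matchings gives $\cD\le\frac92n(2R+1)\zeta$. This is at most $\eta^2$ when $M\ge n^C$.
\end{proof}

\end{document}
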